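# Value-sensitive model aggregation converges at rate O(1/T) on smooth strongly convex losses, with a sharp logarithmic factor

Claude

*Autonomous unpublished manuscript*

**Keywords:** Federated learning; Softmax aggregation; Data heterogeneity; Last-iterate convergence; Lower bounds

## Abstract

Value-sensitive aggregation (FedVSA) averages local models with softmax weights of the client losses in order to minimize their log-sum-exp. Its published convergence bound assumes bounded gradients and does not tend to zero. We give a new analysis for $L$-smooth, $\mu$-strongly convex clients under full participation, exact loss reports, gradient variance at most $\sigma^2$, $E$ local steps, and a shifted $1/t$ learning rate. Let $\kappa=L/\mu$, let $\zeta$ bound the client gradients at the optimum, and put $V=\zeta^2+\sigma^2/E$. From an initial distance at most $\sqrt V/\mu$, after $T\gtrsim\kappa^2$ rounds, the last global model has expected error $O(V\Lambda/(\mu T))$, where $\Lambda\le 1+\ln(\kappa+\min\{\zeta^2/\mu,T\})$. Without gradient noise, $\Lambda$ can be replaced by $N+\ln\kappa$ for $N$ clients, in every dimension. We also prove lower bounds for this algorithm. The noise term is always tight. The heterogeneity term is tight when $\zeta^2\gtrsim\mu T\ln T$ and the number of clients and the dimension are unrestricted. When $N\ge8$ and $\zeta^2\ge\mu T^6$, the dimension-free noiseless factor is of order exactly $\min\{\ln T,N+\ln\kappa\}$.

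## 1. Introduction

In Federated Learning (FL), a server repeatedly combines models that clients train on their own data. On heterogeneous data, fixed aggregation weights can leave some clients poorly served. FedVSA, proposed by Zeng et al. [15], gives each client a weight proportional to the exponential of its current loss. The corresponding global loss is $F=\ln\sum_k e^{F_k}$.

The main guarantee for this rule [15, Theorem 2] bounds the error of the last global model. However, the bound contains terms that do not decrease with the number of rounds, and its proof uses a smoothness property that $F$ does not have (§3). General results on stochastic gradient descent (SGD) do not close this gap. Even for one client, the last-iterate bounds we know for $1/t$ learning rates lose either a full condition number [12] or a factor $\ln T$ [11,13].

A sharp analysis faces two challenges:

- **Curvature created by the weights.** The Hessian of $F$ contains the covariance of the client gradients. This covariance can be unbounded although every client is smooth.
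- **Oscillation of the weights.** The dominant client can change in every round. The global loss can therefore rise even without gradient noise.

We address the first by using only the growth of $F$ around its minimizer. We address the second by showing that, without noise, the last $T/\kappa$ or so rounds take place close to a subspace of dimension at most $N$.

Our contributions, for smooth strongly convex clients, full participation and the learning rate (3), are as follows:

- We prove an $O(1/T)$ last-iterate bound without a bounded-gradient assumption. After order $\kappa^2$ rounds, conditioning enters its leading term only through a logarithm. This improves on both [11] and [12] already for plain SGD on a smooth loss.
- We show that for large $T$ the leading term involves only the client variances weighted by the *squared* optimal weights. This gives a linear speedup in $NE$ when those weights are balanced.
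- Without noise, we bound the last-iterate factor by $N+\ln\kappa$, whatever the dimension and the heterogeneity. The closest earlier bound [1] grows with the dimension.
- We construct matching lower bounds in the regimes listed in Corollary 1.

## 2. Related work

### 2.1. Loss-dependent aggregation in FL

**Softmax weights.** The log-sum-exp objective is a tilted loss in the sense of Li et al. [8]. The analysis in [15] follows the FedAvg analysis of [9], which uses fixed weights and bounded gradients. For fixed weights, heterogeneity can instead be measured at the optimum [6]. We do the same, and we treat local drift with a variant of the perturbed strong convexity inequality of [5].

**Other update rules.** DRAO [7] and Scaff-PD [14] solve robust federated problems with a server-side subproblem or with dual variables and control variates. Both converge linearly on noiseless strongly convex problems (Scaff-PD with a strongly convex penalty on the weights). Our lower bounds concern the FedVSA update and do not apply to them.

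### 2.2. The last iterate of gradient methods

**Dimension-free bounds.** With $1/t$ steps, Rakhlin et al. [12] obtain $O(1/T)$ with a condition-number factor. Shamir and Zhang [13] obtain $O(\ln T/T)$ without smoothness, and Harvey et al. [3] show that this is tight. Liu and Zhou [11] extend the upper bound to smooth problems on unbounded domains, still with $\ln T$. Schedules that depend on the horizon can remove the logarithm [4]. We use the suffix comparison of [13], but stop it early and finish with an extrapolation step.

**Fixed dimension.** Liu and Lu [10] prove a lower bound of order $\ln d/T$ for strongly convex losses in dimension $d\le T$. For the noiseless subgradient method with the standard constant step, Beretta et al. [1] show that the last-iterate factor is of order $\min\{d,\ln T\}$. Lemma 4 below adapts their obtuse-angle argument.

**Hard instances.** Our constructions use three known mechanisms: rare large noise [2], harmonic accumulation [3], and geometrically shrinking phases of nearly opposite gradients [1]. The last two rely on an oracle that breaks ties favorably, which softmax does not do. We modify them to have strict margins, and we show how to merge order $\ln\kappa$ phases into a constant number of smooth clients.

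## 3. Observations

**The existing bound does not vanish.** Theorem 2 of [15] states
$$\mathbb E F(w^T)-F^*\le \frac{2L\Psi}{\mu^2(T+E)}+\frac L2\,\mathbb E\|w^1-w^*\|^2,\qquad \Psi=8(E-1)^2G^2+\sum_k\sigma_k^2+\frac{2\Gamma}{\eta_c}.\tag{1}$$
Here $G^2$ bounds the second moment of the stochastic gradients, $\Gamma=\sum_k(F_k(w^*)-\min F_k)$, and $\eta_c$ is a lower bound on all learning rates used. The second term is constant. Since $\eta_c=O(1/(\mu (T+E)))$, the first term stays of order at least $\kappa\Gamma$.

**The global loss is not $L$-smooth.** Take $F_{1,2}(w)=\frac\mu2w^2\pm\zeta w$, so that $L=\mu$. Then $F''(0)=\mu+\zeta^2$, which contradicts [15, Lemma 1]. For $F_1=x^2+y^2/2$ and $F_2=x^2/2+y^2$, the Hessian of $F$ is even unbounded along $x=y$.

**There are two time regimes.** In the first example, the optimum repels gradient steps longer than $2/(\mu+\zeta^2)$. With steps of order $1/(\mu t)$, this lasts for about $\zeta^2/\mu$ rounds. Our upper bounds cover both regimes.

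## 4. Problem statement

We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$, and $X\asymp Y$ if both directions hold. Table 1 lists the main notation.

**Table 1.** Main notation.

| Notation | Description |
|---|---|
| $N,\ d,\ E,\ T$ | Number of clients, dimension, local steps, rounds |
| $w^*,\ F^*,\ p^*$ | Minimizer of $F$, minimum, and weights $p(w^*)$ |
| $\kappa,\ D$ | $L/\mu$ and $\lVert w^0-w^*\rVert$ |
| $\zeta$ | An upper bound on $\max_k\lVert\nabla F_k(w^*)\rVert$ |
| $\sigma$ | An upper bound on $\max_k\sigma_k$ |
| $V,\ V_*$ | $\zeta^2+\sigma^2/E$ and $\frac1E\sum_k(p_k^*)^2\sigma_k^2$ |
| $f_t,\ \Delta_t$ | $\mathbb EF(w^t)-F^*$ and $\mathbb E\lVert w^t-w^*\rVert^2$ |

### 4.1. Learning problem of FedVSA

Client $k$ has a loss $F_k:\mathbb R^d\to\mathbb R$. Put $F=\ln\sum_{k=1}^Ne^{F_k}$ and $p_k(w)=e^{F_k(w)-F(w)}$. From a deterministic $w^0$, round $t=0,1,\dots$ computes
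$$w^t_{k,0}=w^t,\qquad w^t_{k,i+1}=w^t_{k,i}-\eta_t\big(\nabla F_k(w^t_{k,i})+\xi^t_{k,i}\big),\qquad w^{t+1}=\sum_kp_k(w^t)\,w^t_{k,E}.\tag{2}$$
As in [15, Theorem 2], all clients participate and report exact losses, and there is no clipping or attack detection. We use
$$\eta_t=\frac{\gamma_t}{E},\qquad \gamma_t=\frac2{\mu(t+a)},\qquad a=128\kappa.\tag{3}$$
This is the schedule of [15] with time counted in local steps, held fixed within each round, and given a larger offset. It does not depend on $T$, $\zeta$ or $\sigma$.

**Assumption 1** *(Smoothness).* Each $\nabla F_k$ is $L$-Lipschitz.

**Assumption 2** *(Strong convexity).* Each $F_k$ is $\mu$-strongly convex.

**Assumption 3** *(Variance).* Given the earlier rounds, the clients' local runs are independent. Given also the client's earlier local steps, $\xi^t_{k,i}$ has mean zero and second moment at most $\sigma_k^2$.

A finite $\zeta$ always exists. For example, $\zeta^2=2L\Gamma$ is admissible.

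### 4.2. Property analysis on FedVSA

#### 4.2.1. Growth of the global loss function

The following elementary bounds replace smoothness.

**Theorem 1** *(Growth of $F$).* Under Assumptions 1–2, $F$ is $\mu$-strongly convex, and with $r=\|w-w^*\|$,
$$\tfrac12\|p(w)-p^*\|_1^2\ \le\ F(w)-F^*\ \le\ \tfrac L2r^2+\min\{\tfrac12\zeta^2r^2,\ \zeta r\}.$$

**Proof.** See Appendix A.1. □

#### 4.2.2. Convergence analysis on the aggregation rule

Define
$$\Lambda=1+\ln\Big(\kappa+\min\Big\{\frac{\zeta^2}{\mu},\frac{\zeta^2T}{V}\Big\}\Big),\qquad M=\Big(V+\frac{L^2D^2}{T}\Big)\Big(1+\frac{\kappa^2}T\Big),$$
where the minimum is $0$ if $\zeta=0$. The factor $\Lambda$ stays bounded as $T\to\infty$. Moreover, $M\le4V$ if $T\ge\kappa^2$ and $D\le\sqrt V/\mu$.

**Theorem 2** *(Convergence).* Let Assumptions 1–3 hold and $T\ge256\kappa$. The iterates (2)–(3) satisfy:

(a) $\displaystyle f_T\lesssim\frac{M\Lambda}{\mu T}$.

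(b) $\displaystyle f_T\lesssim\frac{V_*\Lambda}{\mu T}+\frac{M\Lambda}{\mu T^2}\Big(\kappa^2+\frac{V\Lambda}\mu\Big)$.

(c) If $\sigma=0$, then $\displaystyle f_T\lesssim\frac{M}{\mu T}\min\{\Lambda,\ N+\ln\kappa,\ d\}$.

**Proof.** A one-round inequality shows that one of the last $n$ models has error $O(M\ln(T/n)/(\mu T))$. For (a), Theorem 1 carries this bound to $w^T$ with $\ln(T/n)=O(\Lambda)$. For (b), we use (a) to control $p(w^t)-p^*$. For (c), we project the last rounds onto the span of $N$ gradients. The details are in Appendices A.2–A.6. □

**Table 2.** Last-iterate guarantees. The last column is the factor multiplying the usual rate for an averaged iterate, omitting lower-order terms.

| Result | Setting | Factor |
|---|---|---|
| [15] | FedVSA, bounded gradients | Bound does not vanish |
| [12] | Smooth strongly convex SGD | $\kappa$ |
| [11,13] | Strongly convex SGD | $\ln T$ |
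| [1] | Convex, noiseless, constant step | $\min\{d,\ln T\}$ |
| Theorem 2(a), $N=1$ | Smooth strongly convex SGD | $1+\ln\kappa$ |
| Theorem 2(a) | FedVSA | $\Lambda$ |
| Theorem 2(c) | Noiseless FedVSA | $\min\{\Lambda,N+\ln\kappa,d\}$ |

## 5. Design of hard instances

We use three families of instances, each of which may depend on $T$. In the first, rare noise displaces the model too late for it to return. In the second, each client passes the largest loss to the next client while raising all later losses. In the third, pairs of clients alternate during ever shorter phases, and each phase raises the global loss by order $\zeta^2/(\mu T)$.

**Theorem 3** *(Lower bounds).* There is an absolute constant $C_0\ge256$ with the following property. Fix $L\ge\mu>0$, $\zeta,\sigma\ge0$, $E\ge1$ and $T\ge C_0\kappa$. In each case below, some instance with these parameters satisfies Assumptions 1–3 and $D\le\sqrt V/\mu$, and its iterates (2)–(3) obey the stated bound.

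(a) Let $N$ be even (or arbitrary if $\zeta=0$), and fix $\sigma_1,\dots,\sigma_N\le\sigma$. With $d=2$ and uniform $p^*$,
$$f_T\gtrsim \frac{V_*\Lambda}{\mu T}.$$

(b) Let $\zeta^2\ge C_0\mu T\ln T$. With no noise and $N=d=T+1$,
$$f_T\gtrsim\frac{\zeta^2\ln T}{\mu T}.$$

(c) Let $\zeta^2\ge\mu T^6$, $N\ge8$ and $d\ge4$. With no noise, at most $N$ clients and dimension at most $d$,
$$f_T\gtrsim\frac{\zeta^2}{\mu T}\min\{\ln T,\ N+\ln\kappa,\ d\}.$$

**Proof.** See Appendix B. □

**Corollary 1** *(Worst-case rates).* Let $T\ge C_0\kappa^2$. Let $\mathcal E_{N,d}$ be the supremum of $f_T$ over instances that satisfy Assumptions 1–3 with parameters $L,\mu,\zeta,\sigma$ and have at most $N$ clients, dimension at most $d$, and $D\le\sqrt V/\mu$.

1. If $\zeta^2\ge C_0\mu T\ln T$, then $\mathcal E_{\infty,\infty}\asymp V\Lambda/(\mu T)$.
2. If $N,d\ge2$ and $\sigma^2/E\ge\min\{\zeta^2,\ V(\kappa^2+V\Lambda/\mu)/T\}$, then $\mathcal E_{N,d}\asymp\sigma^2\Lambda/(\mu ET)$. For $\sigma>0$, this covers all sufficiently large $T$.
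3. If $\sigma=0$, $\zeta^2\ge\mu T^6$, $N\ge8$ and $d\ge4$, then $\mathcal E_{N,d}\asymp\frac{\zeta^2}{\mu T}\min\{\ln T,N+\ln\kappa,d\}$.

**Proof.** We have $M\le4V$, $V_*\le\sigma^2/E$ and $\Lambda\lesssim\ln T$. Combine Theorems 2 and 3, using Theorem 3(a) with two clients of variance $\sigma^2$. □

## 6. Discussion

### 6.1. Comparison with the earlier bound

Theorem 2 removes both non-vanishing terms of (1), the bounded-gradient assumption, and the growth of the bound with $E$ and $N$. Simply deleting the non-vanishing terms from (1) would not give a true statement. For $\kappa=E=1$, $N=2$ and $\sigma=\zeta$, Theorem 3(a) exceeds any fixed multiple of $\zeta^2/(\mu T)$ once $T$ and $\zeta^2/\mu$ are large.

### 6.2. Limitations

We do not claim that the $T^{-2}$ terms or the threshold $T\gtrsim\kappa^2$ are optimal. The factor $N+\ln\kappa$ is proved only without noise, and the exponent $6$ in Theorem 3(c) is not optimized. Theorem 3(a) uses rare, state-dependent noise, which Assumption 3 allows. Partial participation and malicious clients are outside our analysis, as they are for (1).

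## 7. Conclusion

For smooth strongly convex clients under full participation, softmax aggregation with the learning rate (3) has an $O(1/T)$ last-iterate rate. Its leading constant depends on the curvature $L+\zeta^2$ only through a logarithm, and this logarithm is necessary under bounded-variance noise. Without noise, the number of clients and $\ln\kappa$ limit how much error the oscillating weights can accumulate.

## Appendix A. Details of the upper bounds

Throughout the appendices, $\tau_t=t+a$ and $\gamma=\gamma_T$. We have $L\gamma_t\le1/64$. For $T\ge a$ and $T/2\le t\le T$,
$$\frac1{\mu T}\le\gamma\le\frac2{\mu T},\qquad \gamma\le\gamma_t\le2\gamma.$$

### A.1. The proof of Theorem 1

The function $F-\frac\mu2\|\cdot\|^2$ is a log-sum-exp of convex functions, so it is convex. Put $\delta_k=F_k(w)-F_k(w^*)$ and $X_k=\langle\nabla F_k(w^*),w-w^*\rangle$. Then
$$\sum_kp_k^*X_k=0,\qquad |X_k|\le\zeta r,\qquad X_k\le\delta_k\le X_k+\tfrac L2r^2.$$
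Since $F(w)-F^*=\ln\sum_kp_k^*e^{\delta_k}$, the upper bound follows from Hoeffding's lemma and from $X_k\le\zeta r$. Also,
$$\mathrm{KL}(p^*\,\|\,p(w))=F(w)-F^*-\sum_kp_k^*\delta_k\le F(w)-F^*,$$
and Pinsker's inequality gives the lower bound. □

Put $h=V/(\mu T)$ and $H=L+\zeta^2/\max\{1,h\}$, so that $\Lambda=1+\ln(H/\mu)$. Using $\zeta r\le\zeta^2r^2/(2h)+h/2$ when $h>1$, we obtain
$$F(w)-F^*\le\tfrac H2\|w-w^*\|^2+\min\{h,h^2\}.\tag{4}$$

### A.2. The proof of Theorem 2

#### A.2.1. Key lemmas

**Lemma 1** *(One round).* There are numbers $0\le u_t\le\min\{31V,\ 6V_*+12Vf_t+26\kappa V/\tau_t\}$ such that, for all $q\le t$,
$$\Delta_{t+1}\le(1-1/\tau_t)\Delta_t-2\gamma_tf_t+\gamma_t^2u_t,\tag{5}$$
$$\mathbb E\|w^{t+1}-w^q\|^2\le\mathbb E\|w^t-w^q\|^2-2\gamma_t(f_t-f_q)+\gamma_t^2(7L^2\Delta_t+u_t).\tag{6}$$

**Lemma 2** *(Distance).* Let $T\ge a$ and $M_0=V+L^2D^2/T$. For $T/2\le t\le T$,
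$$\mu^2T\Delta_t\lesssim\min\{M_0,\ V_*+M_0(\kappa+V/\mu)/T\}.$$

**Lemma 3** *(Last rounds).* Let $T\ge a$, and suppose $A\ge(\mu^2T+7L^2)\Delta_t+u_t$ for $T/2\le t\le T$. For $1\le n\le T/2$, let $q$ attain $m(n)=\min_{T-n<t\le T}f_t$. Then
$$m(n)\lesssim\gamma A\ln(T/n),\qquad \mathbb E\|w^t-w^q\|^2\le4(t-q)\gamma^2A\quad(q\le t\le T+1).\tag{7}$$
Moreover, $f_T\lesssim\gamma A\Lambda+\min\{h,h^2\}$.

**Lemma 4** *(Obtuse vectors, after [1]).* Let $T\ge a$, $T/2\le q_0\le T$ and $b\ge0$. Suppose $x_{q_0},\dots,x_{T+1}\in\mathbb R^m$ satisfy
$$\|x_{t+1}-x_q\|^2\le\|x_t-x_q\|^2-2\gamma_t(f_t-f_q-b)\qquad(q_0\le q\le t\le T).\tag{8}$$
Then $f_T\le f_{q_0}+(5m+2)b$.

#### A.2.2. Completing the proof of Theorem 2

**(a)** By Lemmas 1 and 2, Lemma 3 applies with $A=CM$ for a large absolute constant $C$. Since $h\le M/(\mu T)$, this proves (a) for all $T\ge a$.

**(b)** As $T\ge2a$, part (a) gives $f_t\lesssim M\Lambda/(\mu T)$ for $T/2\le t\le T$. The second bounds in Lemmas 1 and 2 then allow
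$$A=C\Big[V_*+\frac MT\Big(\kappa^2+\frac{V\Lambda}\mu\Big)\Big].$$
Since $h^2\le\gamma A$, Lemma 3 proves (b).

**(c)** The iterates are now deterministic. Take $A=CM$ large enough that, in addition, $\|\nabla F_k(w^t)\|^2\le2\zeta^2+2L^2\Delta_t\le A$ for $T/2\le t\le T$.

For the bound with $d$, let $q_0$ attain $m(\lfloor T/2\rfloor)\lesssim\gamma A$. By (6), Lemma 4 applies to $x_t=w^t$ with $b=\gamma A$.

For the bound with $N$, let $n=\lfloor T/(2\kappa)\rfloor$, so that $nL\gamma\le1$. Let $q_0$ attain $m(n)\lesssim\gamma A(1+\ln\kappa)$. Write $w^t=x_t+y_t$, where $x_t$ lies in the span of $\nabla F_1(w^{q_0}),\dots,\nabla F_N(w^{q_0})$ and $y_t$ is orthogonal to that span.

A local gradient step is nonexpansive, so the local iterates of round $t$ stay within $\gamma_t\sqrt A$ of $w^t$. By (7), all local iterates of rounds $q_0,\dots,T$ therefore lie within $4\gamma\sqrt{nA}$ of $w^{q_0}$. By smoothness, the components of their gradients orthogonal to the span have norm at most $4L\gamma\sqrt{nA}$. Hence
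$$\|y_{t+1}-y_t\|\le\beta:=8L\gamma^2\sqrt{nA}.$$
For $q_0\le q\le t\le T$, it follows that
$$\|y_t-y_q\|^2-\|y_{t+1}-y_q\|^2\le2n\beta^2\le128\gamma^2A.$$
Adding this to (6) gives (8) with $b=65\gamma A$ and $m\le N$. Lemma 4 yields $f_T\lesssim\gamma A(N+\ln\kappa)$. □

### A.3. Proof of Lemma 1

Condition on the rounds before $t$, and write $w=w^t$ and $p=p(w)$. Let $z$ be $w^*$ or $w^q$. Define
$$B(z)=\sum_kp_k\|\nabla F_k(w)-\nabla F_k(z)\|^2,\qquad B=B(w^*),\qquad Q=\frac1E\sum_k\sum_{i<E}p_k\,\mathbb E\|w^t_{k,i}-w\|^2.$$

*Drift.* The map $y\mapsto y-\eta_t\nabla F_k(y)$ is nonexpansive. The noiseless local run thus stays within $\gamma_t\|\nabla F_k(w)\|$ of $w$. The noisy run differs from it by at most $E\eta_t^2\sigma^2$ in mean square. Therefore
$$Q\le2\gamma_t^2\Big(\sum_kp_k\|\nabla F_k(w)\|^2+\sigma^2/E\Big)\le4\gamma_t^2(V+B).$$

*Inner product.* For any $y$, the quantity $F_k(z)-F_k(y)-\langle\nabla F_k(y),z-y\rangle$ is at least both $\frac\mu2\|y-z\|^2$ and $\frac1{2L}\|\nabla F_k(y)-\nabla F_k(z)\|^2$. Combine these with weights $3/4$ and $1/4$, and use
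$$\|y-z\|^2\ge\tfrac23\|w-z\|^2-2\|y-w\|^2,$$
$$\|\nabla F_k(y)-\nabla F_k(z)\|^2\ge\tfrac12\|\nabla F_k(w)-\nabla F_k(z)\|^2-L^2\|y-w\|^2.$$
Together with smoothness between $y$ and $w$, this gives
$$\langle\nabla F_k(y),w-z\rangle\ge F_k(w)-F_k(z)+\frac\mu4\|w-z\|^2+\frac{\|\nabla F_k(w)-\nabla F_k(z)\|^2}{16L}-\frac{3L}2\|y-w\|^2.$$
Convexity of log-sum-exp gives $\sum_kp_k(F_k(w)-F_k(z))\ge F(w)-F(z)$.

*Second moment.* We have $\nabla F(w)=\sum_kp_k\nabla F_k(w)$, and the noise terms are orthogonal. Hence
$$\mathbb E\|w^{t+1}-w\|^2\le3\gamma_t^2\Big(\|\nabla F(w)\|^2+L^2Q+\frac1E\sum_kp_k^2\sigma_k^2\Big).$$
Since $\sum_kp_k^*\nabla F_k(w^*)=0$, we have $\|\nabla F(w)\|^2\le2B+2\zeta^2\|p-p^*\|_1^2$. The last term in the parentheses is at most $2V_*+2(\sigma^2/E)\|p-p^*\|_1^2$.

*Combination.* Expand $\|w^{t+1}-z\|^2$ around $w$, and apply the inner-product bound at each $y=w^t_{k,i}$. The drift terms total $3L\gamma_t(1+L\gamma_t)Q\le13L\gamma_t^3(V+B)$. Thus
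$$\mathbb E\|w^{t+1}-z\|^2\le\Big(1-\frac1{\tau_t}\Big)\|w-z\|^2-2\gamma_t\big(F(w)-F(z)\big)-\frac{\gamma_t}{8L}B(z)+\gamma_t^2(7B+U),$$
where $U=6V_*+6V\|p-p^*\|_1^2+13L\gamma_tV\le31V$.

Let $u_t=\mathbb EU$. Its second bound follows from Theorem 1. For $z=w^*$, the terms in $B$ have a nonpositive sum because $L\gamma_t\le1/64$, which gives (5). For $z=w^q$, drop $B(z)$ and use $\mathbb EB\le L^2\Delta_t$ to get (6). □

### A.4. Proof of Lemma 2

Strong convexity gives $\gamma_tf_t\ge\Delta_t/\tau_t$. By (5),
$$\Delta_{t+1}+\gamma_tf_t\le(1-2/\tau_t)\Delta_t+31V\gamma_t^2.$$
Multiply by $\tau_t(\tau_t-1)$ and sum. For $t\le T$,
$$(\tau_t-1)(\tau_t-2)\Delta_t+\frac2\mu\sum_{s<t}(\tau_s-1)f_s\le a^2D^2+\frac{124Vt}{\mu^2}\lesssim\frac{TM_0}{\mu^2}.$$
This proves the first bound and shows that $\sum_{s<T}\tau_sf_s\lesssim TM_0/\mu$.

Inequality (5) also gives $\Delta_{t+1}\le(1-3/\tau_t)\Delta_t+\gamma_t^2u_t$. Multiply by $\tau_t(\tau_t-1)(\tau_t-2)$ and sum. For $T/2\le t\le T$,
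$$\mu^2T^3\Delta_t\lesssim\mu^2a^3D^2+\sum_{s<T}\tau_su_s\lesssim\kappa L^2D^2+T^2V_*+\frac{VTM_0}\mu+\kappa VT.$$
Dividing by $T^2$ proves the second bound. □

### A.5. Proof of Lemma 3

Since $f_t\ge f_q$ for $q\le t\le T$, summing (6) proves the second part of (7).

Suppose $2n\le T/2$ and $q'$ attains $m(2n)$. If $q'>T-n$, then $m(n)=m(2n)$. Otherwise, summing (6) from $q'$ to $T$ gives $2n\gamma(m(n)-m(2n))\le8n\gamma^2A$. In both cases, $m(n)\le m(2n)+4\gamma A$.

Let $n_0$ be the power of two in $(T/4,T/2]$. Summing (5) over $T-n_0<t\le T$ gives
$$2n_0\gamma\,m(n_0)\le\frac A{\mu^2T}+4n_0\gamma^2A\le8n_0\gamma^2A.$$
Repeated halving and monotonicity of $m$ prove the first part of (7).

Now put $\theta=\mu/H\le1$ and $n=\lceil\theta^2T/4\rceil$. Let $q$ attain $m(n)$, and extrapolate to $v=w^q+(w^T-w^q)/\theta$. Then $w^T=(1-\theta)w^q+\theta v$. By convexity, (4) and (7),
$$f_T\le m(n)+\mu\Delta_q+\frac\mu{\theta^2}\,4(n-1)\gamma^2A+\min\{h,h^2\}\le m(n)+3\gamma A+\min\{h,h^2\}.$$
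Finally, $\ln(T/n)\le\ln(4/\theta^2)\le2\Lambda$. □

### A.6. Proof of Lemma 4

Put $\Sigma_s=\sum_{t=s}^T\gamma_t$ and $z_s=x_s-x_{T+1}$. Call $q\in[q_0,T]$ a *record* if $f_q\le f_t$ for all $t\in[q,T]$. In particular, $T$ is a record.

If $q<s$ are consecutive records, then $f_s=\min_{q<t\le T}f_t$. Summing (8) from $q$ to $T$ gives $(f_s-f_q)\Sigma_{q+1}\le b\Sigma_q\le3b\Sigma_{q+1}$. So consecutive records differ in value by at most $3b$.

For any records $q<s$, sum (8) from $s$ to $T$, first with reference index $s$ and then with $q$:
$$\|z_s\|^2\le2b\Sigma_s,\qquad\|z_q\|^2\le\|z_q-z_s\|^2-2\Sigma_s(f_s-f_q-b).$$
Hence $\langle z_q,z_s\rangle\le\Sigma_s(2b-f_s+f_q)$, which is negative if $f_s-f_q>2b$.

Start at a minimizer of $f_t$ on $[q_0,T]$. Repeatedly move to the first later record whose value exceeds the current one by more than $2b$. Each move gains at most $5b$. The vectors $z$ at the visited indices have pairwise negative inner products, and $\mathbb R^m$ contains at most $m+1$ such vectors. There are thus at most $m$ moves, after which $f_T$ exceeds the current value by at most $2b$. □

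## Appendix B. Details of the lower bounds

All instances have the form $F_k=\frac\mu2\|w\|^2+\phi_k$, with $\phi_k$ convex and $(L-\mu)$-smooth. Put $\rho_t=(1-\mu\eta_t)^E$ and $\hat\gamma_t=(1-\rho_t)/\mu$. If $\phi_k$ is affine with gradient $g$, noiseless local training moves along a segment from $w$ to $\rho_tw-\hat\gamma_tg$. The sequence $\hat\gamma_t$ is decreasing, and
$$\rho_t\ge1-\frac2{\tau_t},\qquad\Big(1-\frac1{\tau_t}\Big)\gamma_t\le\hat\gamma_t\le\gamma_t,\qquad\prod_{r=s}^{t-1}\rho_r\ge\frac{(\tau_s-1)(\tau_s-2)}{(\tau_t-1)(\tau_t-2)}.\tag{9}$$
For $s\le t\le T$, the product is at least $T^{-2}$. It is at least $1/4$ if $s\ge T/2$.

### B.1. The proof of Theorem 3(a)

We may assume $V_*>0$. Write $w=(x,u)$, start at $(0,\sqrt V/\mu)$, and let $\phi_k$ and the noise act only on $x$. The coordinate $u$ decreases deterministically at every local step. It identifies the step, so the noise laws below depend only on the client and the query point.

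Consider two families:

- **I.** $\phi_k=(-1)^k\zeta x$, with $\beta=\zeta$ and $H'=\zeta^2$.
- **II.** $\phi_k=\frac{\beta^2}{H'}\ln\cosh\frac{H'x}\beta$, with $\beta=\sqrt{V_*}$ and $H'=L-\mu$.

We use a family only when its $H'$ is positive. In both, $w^*=0$, $p^*$ is uniform, $|\phi_k'|\le\beta$, and $F-F^*\ge\beta|x|-\beta^2/H'$.

Let $n_0=\lceil\max\{1,\ V_*/\beta^2,\ 1/(\gamma H')\}\rceil$ and $J_n=16n\gamma\beta$. Consider round $t=T-n$ with $n_0\le n\le T/2$. In each local step, independently, client $k$ receives noise $\pm NJ_n/\eta_t$ with a uniform sign and total probability $(\eta_t\sigma_k/(NJ_n))^2$. All other noise is zero. Assumption 3 holds.

The probabilities in round $T-n$ sum to $\gamma_t^2V_*/J_n^2$. This lies between $V_*/(256n^2\beta^2)$ and four times that value, so the sum over all rounds is at most $1/32$. Consequently, with probability at least $V_*/(512n^2\beta^2)$, exactly one jump occurs and it occurs in round $T-n$.

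On this event, symmetry gives $x^{T-n}=0$ and uniform weights in that round. By (9), the jump contributes at least $J_n/4$ in absolute value to $x^T$. The terms $\phi_k'$ contribute at most $2n\gamma\beta$. Hence $|x^T|\ge2n\gamma\beta$ and $F(w^T)-F^*\ge n\gamma\beta^2$. These events are disjoint, so
$$f_T\ge\frac{\gamma V_*}{512}\sum_{n_0\le n\le T/2}\frac1n\ge\frac{\gamma V_*}{512}\ln\frac T{2n_0}.$$
Family I has $T/n_0\ge\frac12\min\{\zeta^2/\mu,\zeta^2T/V\}$, and family II has $T/n_0\ge\frac12(\kappa-1)$. One of these is at least $(H/\mu-1)/4$. This proves the claim when $H/\mu\ge100$.

Otherwise $\Lambda=O(1)$. Take $\phi_k=0$ and independent symmetric noise $\pm\sigma_k$. By (9),
$$f_T\ge\frac\mu2\,\mathbb E(x^T)^2\ge\frac\mu{32}\sum_{T/2\le t<T}\gamma_t^2V_*\gtrsim\gamma V_*.\qquad\square$$

### B.2. From a leading client to softmax weights

The remaining instances are noiseless and have $\|\nabla\phi_k\|\le\zeta/2$. The optimality condition then gives $\|w^*\|\le\zeta/(2\mu)$ and $\|\nabla F_k(w^*)\|\le\zeta$.

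Given a schedule of clients $k_t$, define the *reference run*: $\bar w^0=w^0$, and $\bar w^{t+1}$ is the result of client $k_t$'s local training from $\bar w^t$.

**Lemma 5** *(Tracking).* Let $\zeta^2\ge\mu$ and $\delta\ge2\ln(NT\zeta^2/\mu)$. Suppose $\phi_{k_t}(\bar w^t)\ge\phi_k(\bar w^t)+\delta$ for all $t<T$ and $k\ne k_t$. Then
$$f_T\ge\max_k\phi_k(\bar w^T)-\max_k\phi_k(0)-\delta.$$

**Proof.** We show by induction that $\zeta\|w^t-\bar w^t\|\le t/T$. If this holds at $t$, then $k_t$ leads at $w^t$ by at least $\delta-1\ge\delta/2$. The other clients have total weight at most $Ne^{-\delta/2}\le\mu/(T\zeta^2)$. Two clients starting from the same point finish within $\gamma_t\zeta\le\zeta/\mu$ of each other. Local training is nonexpansive, so the distance grows by at most $1/(T\zeta)$.

Finally, $F(w^T)\ge\max_k\phi_k(\bar w^T)-1$ and $F^*\le\max_k\phi_k(0)+\ln N$, while $1+\ln N\le\delta$. □

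### B.3. The proof of Theorem 3(b)

Index the clients by $0,\dots,T$. Put $c_s=1/(T+1-s)$ and define
$$K_{kk}=6,\qquad K_{ks}=-\mathbf 1\{|k-s|=1\}-c_{\min\{k,s\}}\quad(k\ne s).$$
The adjacency matrix of a path has norm at most $2$. The matrix $(1/\max\{i,j\})_{i,j\ge1}$ has norm at most $4$ by the Schur test, because $\sum_jj^{-1/2}/\max\{i,j\}\le4i^{-1/2}$. Hence $K\succeq0$.

Choose vectors $g_k$ with Gram matrix $\zeta^2K/24$, so that $\|g_k\|=\zeta/2$. Let $\lambda=\zeta^2\gamma/96$ and
$$\phi_k(w)=\langle g_k,w\rangle+\lambda\mathbf 1\{k=0\},\qquad w^0=0,\qquad k_t=t.$$
With $\omega_{s,t}=\frac{\zeta^2}{24}\hat\gamma_s\prod_{s<r<t}\rho_r$, we have $\langle g_k,\bar w^t\rangle=-\sum_{s<t}\omega_{s,t}K_{ks}$. By (9), $\omega_{s+1,t}/\omega_{s,t}\in[1/2,2]$ and $\omega_{t-1,t}\ge2\lambda$.

Put $Y_t=\sum_{s<t}\omega_{s,t}c_s$. For $t\ge1$, the value $\langle g_k,\bar w^t\rangle$ is:

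- equal to $Y_t$ if $k>t$;
- equal to $Y_t+\omega_{t-1,t}$ if $k=t$;
- at most $Y_t-6\omega_{k,t}+4\omega_{k,t}\le Y_t$ if $k<t$, because $c_s$ is increasing.

Thus client $t$ leads by at least $\lambda$. This also holds at $t=0$.

Since $\lambda\ge\zeta^2/(96\mu T)$ and $\zeta^2\ge C_0\mu T\ln T$, Lemma 5 applies with $\delta=\lambda$ when $C_0$ is large. It gives
$$f_T\ge Y_T\ge\frac\lambda2\sum_{T/2\le s<T}c_s\gtrsim\frac{\zeta^2\ln T}{\mu T}.\qquad\square$$

### B.4. The proof of Theorem 3(c)

Fix a small absolute constant $\epsilon>0$, and then take $C_0$ large. The constants in $O(\cdot)$ below are absolute and independent of $\epsilon$.

**Step 1: phases and affine pieces.** Choose $J\ge1$ and an odd $n_J$ such that the numbers $n_j=961^{J-j}n_J$ satisfy
$$1+\sum_{j=1}^Jn_j\le\epsilon T.\tag{10}$$
Put $t_{J+1}=T$, $t_j=t_{j+1}-n_j$ and $t_0=t_1-1$. Phase $j$ consists of the rounds $t_j\le t<t_{j+1}$.

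In $\mathbb R^{J+3}$, take orthonormal vectors $\mathbf e_0,\mathbf e_1,\mathbf u$, and write $\mathbf e_j=\mathbf e_{j\bmod2}$. Orthogonal to them, choose $y_1,\dots,y_J$ with
$$\|y_j\|^2=\frac1{16n_j},\qquad\langle y_i,y_j\rangle=-\frac{15}{16n_i}\quad(i<j).$$
Such vectors exist. Indeed, after normalizing the diagonal to $1$, the off-diagonal entries have size $15\cdot31^{-|i-j|}$, so the Gram matrix is diagonally dominant.

Let $g=\zeta/4$ and $\lambda=g^2\hat\gamma_{t_0}\ge\zeta^2/(32\mu T)$. A *piece* with direction $c$ and offset $b$ is the function $g\langle c,w\rangle+\lambda b$. We use the following pieces, whose gradients have norm at most $\zeta/2$. The offsets $b_j\le0$ are fixed in Step 3.

| Piece | Direction | Offset |
|---|---|---|
| Timer | $T^{-2}\mathbf u$ | $\frac18-\frac12T^{-4}$ |
| Starter | $\frac12\mathbf e_0$ | $\frac18$ |
| $S_j$ | $\frac12(\mathbf e_j-\mathbf e_{j-1})+y_j$ | $b_j$ |
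| $P_j^\pm$ | $\pm\mathbf e_j+y_j$ | $b_j$ |

For now, each piece is the function $\phi_k$ of one client. Schedule the timer before round $t_0$ and the starter in round $t_0$. In phase $j$, schedule $S_j$ followed by $(n_j-1)/2$ pairs $(P_j^-,P_j^+)$. The reference run does not depend on the offsets.

Choose $w^0$ as the positive multiple of $\mathbf u$ for which $\bar w^{t_0}=0$. By (9), $\|w^0\|\le g/\mu$, so $D\le\zeta/\mu$. For $t<t_0$, we have $\langle\mathbf u,\bar w^t\rangle\ge g\hat\gamma_{t_0}T^{-2}$. The timer therefore leads by at least $\lambda T^{-4}/2$. At $t_0$, the starter leads by the same amount.

**Step 2: rescaling.** For $t\ge t_0$, write $\bar w^t=g\hat\gamma_{t_0}\Pi_tv_t$, where $\Pi_t=\prod_{t_0\le s<t}\rho_s$. If the scheduled piece has direction $c$, then
$$v_{t+1}=v_t-\alpha_tc,\qquad\alpha_t=\frac{\hat\gamma_t}{\hat\gamma_{t_0}\Pi_{t+1}}.$$
The value of a piece is $\lambda\Pi_t$ times its *score* $\langle c,v_t\rangle+b/\Pi_t$. By (9) and (10), both $\alpha_t$ and $1/\Pi_t$ change by $O(1/T)$ per round and equal $1+O(\epsilon)$.

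Call the projection of $v_t$ onto $\mathrm{span}(\mathbf e_0,\mathbf e_1)$ its *position*. If all $\alpha_t$ were $1$, the position would be $-\frac12\mathbf e_{j-1}$ at $t_j$. It would then alternate between $-\frac12\mathbf e_j$ and $\frac12\mathbf e_j$, ending at $-\frac12\mathbf e_j$ at $t_{j+1}$. These ideal positions are bounded, and $\alpha_t$ has total variation $O(\epsilon)$. By summation by parts, the true positions differ from them by $O(\epsilon)$.

The score of $S_j$ or $P_j^\pm$ is a position term, which is at most $\frac12+O(\epsilon)$, plus the *level*
$$\ell_j(t)=\langle y_j,v_t\rangle+b_j/\Pi_t.$$

**Step 3: offsets.** By the Gram relations, $\langle y_{j+1}-y_j,v_t\rangle$ behaves as follows:

- it is zero up to time $t_j$;
- it increases by $\alpha_t/n_j$ in each round of phase $j$;
- it decreases by less than $1/15$ in total during phase $j+1$;
- it increases in all later phases.

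Set $b_1=0$. Choose $b_{j+1}$ so that, at time $t_{j+1}$, the score of $S_{j+1}$ exceeds that of $P_j^-$ by exactly $1/T$. Their position terms at that time are $\frac14$ and $\frac12$, up to $O(\epsilon)$. It follows that $b_{j+1}-b_j=-\frac34+O(\epsilon)$ and
$$\ell_{j+1}-\ell_j\ \begin{cases}=-\frac34+O(\epsilon),&t\le t_j,\\ \le\frac14+O(\epsilon),&t_j\le t\le t_{j+1},\\ =\frac14+O(\epsilon),&t=t_{j+1},\\ \ge\frac16,&t\ge t_{j+1}.\end{cases}\tag{11}$$
Each phase before phase $j$ raises $\langle y_j,v_t\rangle$ by $\frac{15}{16}+O(\epsilon)$, and phase $j$ lowers it by $\frac1{16}+O(\epsilon)$. Thus
$$\ell_j(t)\ge\frac{j-1}6-\frac1{15}\qquad(t_j\le t\le t_{j+1}).\tag{12}$$

**Step 4: the scheduled piece leads.** We omit $O(\epsilon)$ errors in comparisons that have constant slack.

*At time $t_j$,* the piece $S_j$ has score $\ell_j+\frac14$, and $P_j^\pm$ have score $\ell_j$. By (11), pieces of index above $j$ have score at most $\ell_j-\frac14$. Pieces of index below $j-1$ have score at most $\ell_j+\frac1{12}$. For $j\ge2$, the pieces $S_{j-1}$ and $P_{j-1}^+$ have score at most $\ell_j-\frac14$, and $P_{j-1}^-$ trails $S_j$ by exactly $1/T$.

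*For $t_j<t<t_{j+1}$,* the scheduled piece has score $\ell_j+\frac12$. The other pieces of index $j$ have position term at most $\frac14$. Those of index $j+1$ have position term at most $0$, except for $S_{j+1}$ at position $-\frac12\mathbf e_j$. By (11), every other indexed piece trails by at least $\frac16$, apart from this exception.

For the exception, let $G(t)$ be the score of $S_{j+1}$ minus that of $P_j^-$, at the times $t=t_j+1,t_j+3,\dots,t_{j+1}$. Over two rounds, the position and offset terms of $G$ change by $O(1/T)$. By (10),
$$G(t+2)-G(t)=\frac{\alpha_t+\alpha_{t+1}}{n_j}+O(1/T)\ge\frac2T.$$
Since $G(t_{j+1})=1/T$, we have $G\le-1/T$ at the earlier times.

*The timer and starter* have scores at most $\frac18$ at $t_1$, when $S_1$ has score $\frac14$. Later their scores are at most $\frac38$, while the scheduled score exceeds $0.4$ by (12).

The scheduled client therefore always leads by at least $\delta=\lambda T^{-4}/2$. As $\zeta^2/\mu\ge T^6$, we have $\delta\ge(\zeta^2/\mu)^{1/6}/64$. There are at most $T$ clients, so Lemma 5 applies for large $C_0$. At time $T$, the score of $P_J^-$ is at least $(J-1)/6+0.4$, whereas $\max_k\phi_k(0)=\lambda/8$. We conclude that
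$$f_T\ge\frac{\lambda J}{10}\gtrsim\frac{\zeta^2J}{\mu T}.\tag{13}$$
This instance has $3J+2$ clients and dimension $J+3$. With $n_J=1$, we can take $J\asymp\min\{N,d,\ln T\}$.

**Step 5: merging into eight clients.** If $\kappa$ is at most a large absolute constant, Step 4 already proves the theorem. Otherwise, let $n_J$ be the smallest odd integer with $n_J\ge T/(\epsilon\kappa)$. Then (10) holds whenever $961^{J-1}\le\epsilon^2\kappa/9$, so we can take $J\asymp\min\{d,\ln\kappa\}$.

Keep the timer and the starter. Split the other pieces into at most six groups, by type ($S$, $P^+$ or $P^-$) and by the parity of $j$. Each group becomes one client, whose $\phi_k$ applies the following function to the vector $z$ of its pieces:
$$\operatorname{smax}(z)=\max_{\pi\ge0,\ \sum_i\pi_i=1}\Big\{\langle\pi,z\rangle+\frac\nu2\big(1-\|\pi\|^2\big)\Big\},\qquad\nu=\epsilon\lambda.$$
This function is convex and $1/\nu$-smooth, and its gradient is a probability vector. It lies between $\max_iz_i$ and $\max_iz_i+\nu/2$. It equals $z_i$ wherever $z_i$ leads the other entries by at least $\nu$.

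The pieces of a group share their component in $\mathrm{span}(\mathbf e_0,\mathbf e_1)$, and $\operatorname{smax}$ commutes with adding a common term. So $\phi_k$ has smoothness at most
$$\frac{g^2}\nu\sum_j\|y_j\|^2\le\frac1{8\epsilon n_J\hat\gamma_{t_0}}\le\frac L4\le L-\mu.$$

By (11), for $t_j\le t\le t_{j+1}$, level $j$ leads all other levels of its parity by at least $\frac13$. The corresponding leads in value exceed $\nu$. They are affine in $w$, so they persist along the segments traced by local training. Hence the reference run is unchanged. So are the values of the scheduled client and, at $t_j$, of the client containing $P_{j-1}^-$.

Merging adds only $O(\epsilon)$ to the largest score in a group, so all comparisons with constant slack survive. It remains to check the comparison of $S_{j+1}$ with $P_j^-$ when $G(t)>-\frac18$. In that case $\ell_{j+1}>\ell_j$. By (11), level $j+1$ then leads its parity class by at least $\frac16$, so the merged value equals that of $S_{j+1}$.

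Thus (13) also holds with at most eight clients and $J\asymp\min\{d,\ln\kappa\}$. The better of the two instances has $J\gtrsim\min\{\ln T,N+\ln\kappa,d\}$. □
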